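# Conditionally valid predictive distributions for linear regression with arbitrary noise

Claude

*Autonomous unpublished manuscript*

**Abstract**
The Least Squares Prediction Machine (LSPM) outputs predictive distributions of thickness $1/(n+1)$ that are valid for IID observations. We ask how thick they must become if they are also to be valid given all the objects, for every sample size, in the linear model with arbitrary exchangeable noise. The answer depends sharply on how far one may move from the LSPM. Within distance $o((n\log n)^{-1/2})$, the best thickness of an equivariant procedure in the worst case over bounded designs is $n^{-3/4}$, up to logarithmic factors, even when the noise happens to be Gaussian. At any distance of larger order than $(n\log n)^{-1/2}$, thickness $n^{-1+o(1)}$ is attainable. We attain it with a conformity measure that corrects for leverage by deconvolution instead of studentization. In particular, one procedure has both kinds of validity, thickness $1/n$ up to logarithmic factors, and the same asymptotic efficiency as the LSPM.

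**Keywords** Conditional validity · Conformal prediction · Deconvolution · Least Squares · Predictive distributions

## 1 Introduction

This paper studies the cost of making conformal predictive distributions valid for fixed objects. Our starting point is the Least Squares Prediction Machine (LSPM) of Vovk, Shen, Manokhin, and Xie (2019), which extends the procedure of Dempster (1963) and Hill (1968) to regression. The guarantee of the Dempster–Hill procedure can be read in two ways: it holds when the observations are exchangeable, and it holds when the noise is exchangeable. In regression these readings differ, and the LSPM inherits only the first. The second is the one needed for a designed experiment, or when the user chooses the test object. We ask whether both can be kept, together with the small thickness and the efficiency of the LSPM.

The two kinds of validity are defined in Sect. 2. In Sect. 3 we introduce the Deconvolution Prediction Machine (DPM), and in Sect. 4 we state that it has both. Section 5 contains the main results. The DPM has thickness $n^{-1+o(1)}$ and can be placed at any distance of larger order than $(n\log n)^{-1/2}$ from the LSPM. This distance may be $o(n^{-1/2})$, so the limit theorems of Vovk et al. (2019) carry over unchanged. At distances of smaller order than $(n\log n)^{-1/2}$ there is a barrier at thickness $n^{-3/4}$, and a thickened LSPM attains it. The proofs are collected in Sect. 6, and Sect. 7 lists open questions.

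Nontrivial object-conditional validity is impossible under the IID model alone (Vovk 2012; Lei and Wasserman 2014), so some structure is required. Vovk et al. (2009) construct separate valid predictors for the IID model and the Gaussian linear model. Under the latter, conformalized Least Squares is conditionally valid asymptotically (Burnaev and Vovk 2014; Vovk et al. 2019). Methods for non-Gaussian noise are discussed in Sect. 5.2.

Our construction borrows three ideas. Transforming a statistic by its estimated distribution function is Beran's (1987, 1990) prepivoting. The kernels are deconvolution kernels (Stefanski and Carroll 1990), which Carroll et al. (2009) use for prediction when past and future measurement errors differ. Maximizing over a confidence set for a nuisance parameter follows Berger and Boos (1994).

## 2 Predictive bands and two kinds of validity

We are given training observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, where $n\ge2$, and a test object $x_N$, where $N:=n+1$. The first component of every object is 1.

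**Definition 1** A *band system* maps the training sequence, the test object, and possibly some independent random numbers to a pair of nondecreasing functions $0\le Q^-\le Q^+\le1$ on $\mathbb R$. It is *valid* under a statistical model if, for every distribution in the model and every $\epsilon\in(0,1)$,
$$\mathbb P(Q^+(y_N)\le\epsilon)\le\epsilon,\qquad \mathbb P(Q^-(y_N)\ge1-\epsilon)\le\epsilon. \tag{1}$$

A randomized predictive system $Q$ in the sense of Vovk et al. (2019) gives the band $[Q(\cdot,0),Q(\cdot,1)]$, which is valid under the IID model. We call a band system *conditionally valid* if it is valid under the model
$$y_i=w'x_i+\xi_i,\qquad i=1,\dots,N, \tag{2}$$
where the objects are fixed, $w\in\mathbb R^p$ is arbitrary, and $\xi=(\xi_1,\dots,\xi_N)$ has an arbitrary exchangeable distribution. It is *equivariant* if adding $w'x_i$ to each training label translates the band by $w'x_N$.

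Following Vovk et al. (2019), the *thickness* $W$ is the infimum of the numbers that bound $Q^+-Q^-$ outside a finite set. Thickness controls conservativeness. By (1), the interval
$$\{y: Q^+(y)>\epsilon/2,\ Q^-(y)<1-\epsilon/2\}$$
has coverage at least $1-\epsilon$. If $\sup(Q^+-Q^-)\le t$ with probability at least $1-t$, then (1) also shows that the coverage is at most $1-\epsilon+4t$.

Let $H=(h_{ij})$ be the orthogonal projection onto the column space of the data matrix of all $N$ objects. For a postulated test label $y$, let $e:=(I-H)(y_1,\dots,y_n,y)'$ be the vector of residuals. By the LSPM we mean its ordinary version, whose upper end is
$$Q^{\rm LS}(y):=\frac1N\,\#\{i\le N: e_i\le e_N\}.$$
The *distance* of a band from the LSPM is
$$d:=\max_{\pm}\,\sup_y|Q^\pm(y)-Q^{\rm LS}(y)|.$$
Thickness is measured for given values of the random numbers. Their effect on the position of the band is included in $d$.

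## 3 Deconvolution Prediction Machine

Rescale the residuals and leverages by setting
$$r:=Ne/\|e\|,\qquad \ell_j:=Nh_{jj}-1,$$
with $r:=0$ if $e=0$.

Informally, $r_j$ is the rescaled $j$th noise variable, blurred by an estimation error that is roughly Gaussian with variance $\ell_j$. On this scale a central interval of unit length contains about $n^{1/2}$ residuals. The data therefore cannot exclude ripples in the noise distribution that displace $n^{1/4}$ observations. Residuals with different blurs respond to such ripples differently, and so their ranks have different distributions. Studentization multiplies a residual by a factor close to 1 and hardly changes its blur. We instead convert each residual's blur into that of the residual with which it is being compared.

### 3.1 The conformity measure

Let $\psi_0(\omega):=\exp(-1/(1-4\omega^2))$ for $|\omega|<1/2$ and $\psi_0(\omega):=0$ otherwise. Then $\psi:=\psi_0*\psi_0/\int\psi_0^2$ is the characteristic function of an even density, and it vanishes outside $[-1,1]$. Fix a parameter $\lambda\ge1$. For every real $v$, including negative $v$, set
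$$\kappa_v(t):=\frac1{2\pi}\int e^{-\mathrm i\omega t}\,\psi(\omega/\sqrt\lambda)\,e^{-v\omega^2/2}\,d\omega,\qquad K_v(t):=\int_{-\infty}^t\kappa_v .$$
Each $\kappa_v$ is even and integrates to 1, and $\kappa_0$ is a probability density. If $Z$ is Gaussian with mean 0 and variance $\ell$, then
$$\mathbb E K_v(t+Z)=K_{v+\ell}(t). \tag{3}$$

Draw $\theta_1,\dots,\theta_N$ independently from $\kappa_0$; they are of order $\lambda^{-1/2}$. The conformity scores are
$$\alpha_j:=\sum_{i=1}^N K_{\ell_j-\ell_i}(r_j+\theta_j-r_i),\qquad j=1,\dots,N. \tag{4}$$
Let $R_j\in\{1,\dots,N\}$ be the rank of $\alpha_j$ in increasing order, with ties broken by the $\theta_j$. We write $R(y)$ for $R_N$ as a function of the postulated label.

### 3.2 The band

For $a\in\mathbb R^N$, define the *calibration defect*
$$D(a):=\max_k\,|\mathbb P(R_N\le k)-k/N|.$$
Here the objects are fixed, the label vector is a uniformly random permutation of $a$, and the $\theta_j$ are drawn afresh.

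Let RSS be the residual sum of squares of the training sequence. Call a pair $(w,y)$ *plausible* if the numbers $a_i:=y_i-w'x_i$ for $i\le n$ and $a_N:=y-w'x_N$ satisfy
$$\sum_{i=1}^n\Bigl(a_i-\frac1n\sum_{l=1}^na_l\Bigr)^2\le2\,{\rm RSS},\qquad \min_{i\le n}a_i\le a_N\le\max_{i\le n}a_i. \tag{5}$$
Let $\mathcal A$ be the set of the resulting vectors $a$.

**Algorithm 1** Deconvolution Prediction Machine

**Require:** A training sequence, a test object, and $\lambda\ge1$.

1. Draw $\theta_1,\dots,\theta_N$ and define $R(y)$ from (4).
2. Let $\mathcal Y$ be the smallest interval containing every $y$ that belongs to a plausible pair and every $y$ for which $\min_{i\le n}e_i\le e_N\le\max_{i\le n}e_i$.
3. Set $\bar R:=R$ on $\mathcal Y$, $\bar R:=1$ to its left, and $\bar R:=N$ to its right.
4. Set $\eta:=\frac2N+\frac{2(p-1)}{n-1}$ and $\Delta:=\eta+\sup_{a\in\mathcal A}D(a)$.
5. Return the following functions, truncated to $[0,1]$:
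$$Q^+(y):=\max_{y'\le y}\frac{\bar R(y')}N+\Delta,\qquad Q^-(y):=\min_{y'\ge y}\frac{\bar R(y')-1}N-\Delta .$$

The *thickened LSPM* is the same algorithm with the scores $\alpha_j:=r_j$, used both in $R$ and in $D$. It needs random numbers only to break ties. Both systems are equivariant. (The suprema involved are universally measurable, which suffices for our purposes.)

## 4 Validity of the DPM

The following result needs no conditions on the leverages or on the smoothness or moments of the noise.

**Theorem 1** *For all $n\ge2$, $p\geq1$, and $\lambda\ge1$, the DPM and the thickened LSPM are valid under the IID model and are conditionally valid.*

Algorithm 1 would make any conformity measure valid in this way. The difficulty is to keep $\Delta$ small, since $D(a)$ is the calibration error for a discrete noise distribution and has to be small for every $a\in\mathcal A$.

## 5 Asymptotic thickness and efficiency

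Let $n\to\infty$ with $p$ fixed; the objects may depend on $n$. We keep the first three assumptions of Vovk et al. (2019) and weaken their Gaussian assumption.

- **A1** The objects are uniformly bounded.
- **A2** Their first components equal 1.
- **A3** The smallest eigenvalue of $\frac1n\sum_{i\le n}x_ix_i'$ is bounded away from 0 for large $n$.
- **A4** The labels follow (2), where the $\xi_i$ are IID with a fixed Lipschitz density and $\mathbb Ee^{c|\xi_1|}<\infty$ for some $c>0$.

**Theorem 2** *Assume A1–A4, and let $1\le\lambda=o(\log n)$. There is a constant $C$ such that the DPM satisfies*
$$\sup_y\bigl(Q^+(y)-Q^-(y)\bigr)\le\frac{(e^\lambda\log n)^C}{n}$$
*with probability $1-O(n^{-A})$ for every $A$. Moreover,*
$$(\mathbb E d^2)^{1/2}=O\bigl((n\lambda)^{-1/2}\bigr).$$

Thus, whenever $d_n\sqrt{n\log n}\to\infty$, the choice $\lambda:=\max(1,1/(nd_n^2))$ gives distance $O(d_n)$ and thickness at most $n^{-1+o(1)}$.

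If $\lambda\to\infty$, then $\sqrt n\,d\to0$ in probability, and Theorems 2 and 3 of Vovk et al. (2019) transfer to the DPM. We spell out the former. Here $\hat y_N$ and $\hat\sigma_n^2={\rm RSS}/(n-p)$ are the Least Squares prediction and variance estimate, and $\Phi$ and $\phi$ are the standard Gaussian distribution function and density.

**Corollary 1** *Let $\lambda:=\max(1,\log\log n)$. Under A1–A4, the thickness of the DPM is at most $n^{-1}\log^Cn$ with probability $1-O(n^{-A})$ for every $A$. If, in addition, the objects form a single sequence and the noise is Gaussian with mean zero, then the right-continuous versions of both processes*
$$t\mapsto\sqrt n\,\bigl(Q^\pm(\hat y_N+\hat\sigma_nt)-\Phi(t)\bigr)$$
*converge weakly to the centred Gaussian process with covariance*
$$\Phi(s)(1-\Phi(t))-\phi(s)\phi(t)-\tfrac12st\,\phi(s)\phi(t),\qquad s\le t.$$

### 5.1 A barrier near the LSPM

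Thickening the LSPM itself gives a weaker rate.

**Proposition 1** *Under A1–A4, the thickened LSPM satisfies $\max(W,d)\le n^{-3/4}\log^Cn$ with probability $1-O(n^{-A})$ for every $A$.*

The exponent is that of Bahadur's (1966) representation of quantiles. The next theorem shows that it cannot be improved near the LSPM.

**Theorem 3** *Let $n$ be even, $x_i=(1,(-1)^i)'$ for $i\le n$, and $x_N=(1,0)'$. Consider any equivariant conditionally valid band system. Suppose that, under IID standard Gaussian noise,*
$$d\sqrt{n\log n}\to0\quad\text{in probability}.$$
*Then, under the same noise, for some $c>0$ and all large even $n$,*
$$\mathbb EW\ge c\,n^{-3/4}(\log n)^{-3/2}.$$

This design satisfies A1–A3, so Theorems 2 and 3 locate the transition at distance $(n\log n)^{-1/2}$.

An exactly conditionally valid randomized predictive system becomes a band of thickness 0 when its random number is treated as auxiliary. Hence, for this design, no such equivariant system lies within $o((n\log n)^{-1/2})$ of the LSPM.

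### 5.2 Comparison with other methods

The closest finite-sample results concern tests for a coefficient in (2). Such a test gives prediction sets when it is applied to the indicator of the test observation.

The cyclic permutation test of Lei and Bickel (2021) is exact, but each permutation it uses costs about $p$ linear constraints. The residual permutation test of Wen et al. (2025) is conservative. Guan's (2024) permutation-augmented test guarantees twice the nominal level. Dobriban and Lin (2023) construct joint permutation regions for the parameter and the future label. As far as we know, none of these has been shown to reproduce the limit in Corollary 1.

Bootstrap prediction intervals (Stine 1985; Beran 1990) have asymptotic guarantees under assumptions on the noise. Fadnavis (2026) weights split-conformal scores by leverage and obtains a leverage-conditional coverage error $O(n^{-1/2})$ for fixed $p$. By comparison, the DPM of Corollary 1 never undercovers under (2), and under A1–A4 it overcovers by at most $n^{-1}\log^Cn$.

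## 6 Proofs

### 6.1 Proof of Theorem 1

We prove the first inequality in (1); the second is symmetric. Since $Q^+\ge\min(\eta,1)$, we may assume $\epsilon\ge\eta$.

Under the IID model the triples $(x_j,y_j,\theta_j)$ are exchangeable. Hence $R(y_N)$ is uniform on $\{1,\dots,N\}$, and $\mathbb P(y_N\notin\mathcal Y)\le2/N$. Therefore
$$\mathbb P(Q^+(y_N)\le\epsilon)\le 2/N+\mathbb P(R(y_N)/N\le\epsilon-\eta)\le\epsilon.$$

Now assume (2), and let TSS be the centred sum of squares of $\xi_1,\dots,\xi_n$. The difference ${\rm TSS}-{\rm RSS}$ is the squared norm of the projection of the training noise onto a subspace of dimension at most $p-1$ orthogonal to the constants. Given the multiset of $\xi_1,\dots,\xi_n$, its mean is at most $\frac{p-1}{n-1}{\rm TSS}$. By Markov's inequality, the true pair $(w,y_N)$ violates the first condition in (5) with probability at most $2(p-1)/(n-1)$. It violates the second with probability at most $2/N$.

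So, outside an event of probability at most $\eta$, we have $y_N\in\mathcal Y$ and $\Delta\ge\eta+D(\xi)$. The residuals depend only on $\xi$, which is uniformly permuted given its multiset. By the definition of $D$,
$$\mathbb P(Q^+(y_N)\le\epsilon)\le\eta+\mathbb P\bigl(R(y_N)/N\le\epsilon-\eta-D(\xi)\bigr)\le\epsilon. \qquad\square$$

### 6.2 Preliminaries for Sect. 5

Set $\Lambda:=e^\lambda\log N=N^{o(1)}$ and $\rho:=\log^4N$. We write $\tilde O(x)$ for a quantity bounded in absolute value by $\Lambda^Cx$ for large $N$. Constants depend only on $p$, the bounds in A1 and A3, and the noise distribution.

A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Polynomially many such events can be intersected, and their complements can be ignored in expectations of polynomially bounded variables.

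We use two results on $S=\sum_ia_{i\pi(i)}$, where $\pi$ is a uniformly random permutation of $\{1,\dots,N\}$.

- **Concentration** (Chatterjee 2007, Proposition 1.1). If all $a_{il}\in[0,1]$, then
$$\mathbb P(|S-\mathbb ES|\ge t)\le2\exp\bigl(-t^2/(4\mathbb ES+2t)\bigr). \tag{6}$$
We apply this to the rescaled positive and negative parts of an array.
- **Normal approximation** (Bolthausen 1984). If the array has zero row and column sums and $\operatorname{var}S=1$, the Kolmogorov distance between $S$ and the standard Gaussian distribution is at most $\frac CN\sum_{i,l}|a_{il}|^3$.

**Lemma 1** *Uniformly for bounded $v$, the function $\kappa_v$ and its first two derivatives are bounded in absolute value by $C\exp(C\lambda-c\sqrt{|t|})$.*

*Proof* The standard bound $\sup|\psi_0^{(l)}|\le C^{l+1}(l!)^2$ is inherited by $\psi$. Substitute $\omega=\sqrt\lambda\,x$ in the definition of $\kappa_v$. For $j\le2$, Cauchy's estimate bounds the $l$th derivative of $x^je^{-v\lambda x^2/2}$ on $[-1,1]$ by $4\,l!\,e^{2|v|\lambda}$. Integrating by parts $l$ times gives
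$$|\kappa_v^{(j)}(t)|\le e^{C\lambda}C^{l+1}(l!)^2|t|^{-l}.$$
Take $l:=\lfloor c\sqrt{|t|}\rfloor$ with $c$ small. $\square$

Thus $K_v$ and its first three derivatives are $\tilde O(1)$. Outside $[-\rho,\rho]$ these derivatives and $K_v(t)-\mathbf 1_{\{t\ge0\}}$ are negligible. Also, $\max_j|\theta_j|\le\rho$ w.o.p.

A vector $u\in\mathbb R^N$ is *standardized* if $\sum u_i=0$ and $\|u\|=N$. Any nonconstant vector can be standardized by an increasing affine map of its entries, and this does not change $D$. Put
$$F(t):=\#\{i:u_i\le t\}.$$
Call a standardized $u$ *regular* if $\max|u_i|\le\sqrt N\log^2N$ and, for each $q\in\mathbb R$, there is a number $m=m(q)\in[1,C_0\sqrt N]$ such that
$$|F(q+t)-F(q)-mt|\le\sqrt m\,\log^{11}N\qquad\text{for }|t|\le\log^5N. \tag{7}$$

**Lemma 2** *Assume A1–A4. For a suitable constant $C_0$, w.o.p. the vector $\xi$ and all elements of $\mathcal A$ have empirical variances between two positive constants and are regular after standardization. Moreover, w.o.p. $|y-y_N|\le\log^2N$ for all $y\in\mathcal Y$.*

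*Proof* By equivariance, let the true parameter be 0. W.o.p. $\max|\xi_i|\le\log^{3/2}N$. By truncation and Hoeffding's inequality, w.o.p. both ${\rm RSS}/n$ and $\|\xi\|^2/n$ lie between positive constants.

In a plausible pair we may change the intercept of $w$ so that $\sum_{i\le n}a_i=0$. This affects neither $y$ nor the standardized vector. Then (5) and A3 give $\|w\|\le C$. So all $a_i$ are $O(\log^{3/2}N)$, their variance lies between positive constants, and $y=O(\log^{3/2}N)$.

Each difference $e_N-e_i$ is affine in $y$ with slope $1+O(1/N)$, and it is $O(\log^{3/2}N)$ at $y=y_N$. This completes the proof of the claim about $\mathcal Y$.

For an interval $J$, let $\nu_w(J):=\sum_{i\le n}\mathbb P(\xi_i-w'x_i\in J)$. By Bernstein's inequality, w.o.p.
$$\#\{i\le n:\xi_i-w'x_i\in J\}=\nu_w(J)+O\bigl(\sqrt{\nu_w(J)}\log N+\log^2N\bigr).$$
This holds simultaneously for all $\|w\|\le C$ and $J\subseteq[-N,N]$. Indeed, take a union bound over grids of mesh $N^{-2}$ for $w$ and the endpoints, and sandwich the remaining cases. Since the density is bounded, sandwiching changes $\nu_w(J)$ by $O(1/N)$.

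An interval from $q$ to $q+t$ on the standardized scale has original length $O(|t|/\sqrt N)$. By the Lipschitz condition its $\nu_w$-measure is $m_0|t|+O(t^2)$, where $0\le m_0\le C\sqrt N$ does not depend on $t$. Hence (7) holds with $m:=m_0+1$. Where there are no entries nearby, $m:=1$ works. The same argument with $w=0$ covers $\xi$. $\square$

### 6.3 The calibration defect of a regular vector

Fix a regular vector with entries $q_1\le\dots\le q_N$, and let the label vector $u$ be a uniformly random permutation of it. All estimates in this subsection are uniform over regular vectors.

Put $F_v(t):=\sum_iK_v(t-q_i)=(F*\kappa_v)(t)$. Since $\kappa_v$ is even and has integral 1, Lemma 1 and (7) give, for bounded $v$ and $|t|\le20\rho$,
$$F_v(q+t)=F(q)+mt+\tilde O(\sqrt m),\qquad F_v'(q+t)=m+\tilde O(\sqrt m). \tag{8}$$

Write $h_{ij}=(1+b_i'b_j)/N$, where $b_j\in\mathbb R^{p-1}$, $\sum b_j=0$, and $\sum b_jb_j'=NI$. Then $\|b_j\|^2=\ell_j=O(1)$. Set
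$$\zeta:=\frac1N\sum_ib_iu_i,\qquad s_j:=b_j'\zeta .$$
We have $e_j=u_j-s_j$, $\mathbb Es_j=0$, and $\|e\|^2=N^2-N\|\zeta\|^2$. By (6), w.o.p. $\|\zeta\|=O(\log^3N)$, and so
$$\max_j|s_j|\le\rho,\qquad r_j=u_j-s_j+\tilde O(N^{-1/2}). \tag{9}$$

For $j=1,\dots,N$ define
$$\Gamma_j(t):=\sum_iK_{\ell_j-\ell_i}(t-u_i+s_i),\qquad \beta_j:=\Gamma_j(u_j-s_j+\theta_j).$$
Define $\Gamma_0$ by the same sum with all kernels equal to $K_0$, and put $\Gamma_*(t):=\#\{i:u_i-s_i\le t\}$.

An interval of length $O(\rho)$ contains $\tilde O(\sqrt N)$ entries. On the event (9) this has the following consequence.

**Stability.** Each $\Gamma_j$ has Lipschitz constant $\tilde O(\sqrt N)$. It changes uniformly by $\tilde O(1)$ if at most two of the points $u_i-s_i$ are moved arbitrarily and the others are moved by $\tilde O(N^{-1/2})$. In particular, $\alpha_j=\beta_j+\tilde O(1)$.

**Lemma 3** *Fix $q$, and let $m=m(q)$. W.o.p., for all $j\in\{0,\dots,N\}$ and $|t|\le10\rho$,*
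$$\Gamma_j(q+t)=F(q)+mt+\tilde O(\sqrt m),\qquad\Gamma_j'(q+t)=m+\tilde O(\sqrt m).$$
*The first estimate also holds for $\Gamma_*$.*

*Proof* Fix $t$, and replace $\zeta$ by a fixed $z$ with $\max|b_i'z|\le2\rho$. Let $v_i$ be the index of the $i$th kernel in $\Gamma_j$. Then $\Gamma_j(q+t)-F(q)$ is a permutation sum with array
$$K_{v_i}(q+t+b_i'z-q_l)-\mathbf 1_{\{q_l\le q\}}.$$
Its entries are $\tilde O(1)$, and they are negligible outside $\tilde O(m)$ columns. By (6), w.o.p. the sum is within $\tilde O(\sqrt m)$ of its mean. By (8) and $\sum b_i=0$, this mean is
$$\frac1N\sum_iF_{v_i}(q+t+b_i'z)-F(q)=mt+\tilde O(\sqrt m).$$
The same argument applies to $\Gamma_j'$ and, using (7), to $\Gamma_*$.

Take a union bound over a grid of mesh $N^{-3}$ in $(t,z)$. Extend to all $(t,z)$ by Lemma 1 or, for $\Gamma_*$, by monotonicity in $t$. Finally, substitute $z=\zeta$. $\square$

Apply Lemma 3 at every $q_k$ and every integer in $[-N,N]$; beyond this range the following estimates are immediate from Lemma 1. Since $m-\tilde O(\sqrt m)\ge-\tilde O(1)$, there is an integer $B=\tilde O(1)$ such that, w.o.p., for all $t$ and $j\ge1$,
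$$\Gamma_j(t)=F(t)+\tilde O(N^{1/4}),\qquad\Gamma_*(t)=F(t)+\tilde O(N^{1/4}), \tag{10}$$
$$F(t-1)-B\le\Gamma_j(t)\le F(t+1)+B,\qquad\Gamma_j'(t)\ge-B, \tag{11}$$
$$\alpha_j,\beta_j\in[F(u_j-3\rho)-B,\ F(u_j+3\rho)+B]. \tag{12}$$
Using the derivative bound in (11) when $t-t'\le2$ and the other two bounds otherwise, we obtain
$$\Gamma_j(t')\le\Gamma_j(t)+2B\qquad\text{for }t'\le t. \tag{13}$$

Let $G(x):=\#\{j:\beta_j\le x\}$. Call an index $k$ *dense* if $m(q_k)\ge\Lambda^{A_0}$. The constant $A_0$ is so large that $B+3$, and each error term $\tilde O(1)$ or $\tilde O(\sqrt m)$ arising in the dense case below, is less than $m/10$. These finitely many terms do not depend on $A_0$. Call an integer $k\in[-B-1,N+B]$ *sparse* if no dense index lies within distance $B+2$ of it.

**Lemma 4** *The following statements hold w.o.p.*

*(a) Let $k$ be dense, $q=q_k$, $m=m(q)$, and $J=[k-m,k+m]$. For $x\in J$, the set $\{t:\Gamma_j(t)\le x\}$ is a half-line $(-\infty,t_j(x)]$, where*
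$$t_j(x)=q+\frac{x-k}m+\tilde O(m^{-1/2}),\qquad t_j'(x)=\frac{1+\tilde O(m^{-1/2})}m. \tag{14}$$
*Moreover, $G(x)=x+\tilde O(\sqrt m)$ on $J$. Every subinterval of $J$ of length $\log^2N$ contains at least two and at most $O(\log^2N)$ of the $\beta_j$.*

*(b) Let $k$ be sparse. There are nonrandom sets of $n_-=k+\tilde O(1)$ "low" entries and $n_+=N-k+\tilde O(1)$ "high" entries such that $\alpha_j,\beta_j<k$ when $u_j$ is low, and $\alpha_j,\beta_j>k+1$ when $u_j$ is high.*

*(c) Every unit interval contains $\tilde O(1)$ of the $\beta_j$, and $G(x)=x+\tilde O(N^{1/4})$ on $[-B,N+B]$.*

*Proof* (a) By (7), $F(q)=k+\tilde O(\sqrt m)$. By Lemma 3, $\Gamma_j$ increases on $[q-10\rho,q+10\rho]$ with slope $m+\tilde O(\sqrt m)$. By (11), it lies below $J$ to the left of this interval and above $J$ to the right. This gives (14).

Given $u$, the $\beta_j$ are independent, and
$$\bar G(x):=\mathbb E(G(x)\mid u)=\sum_jK_0(t_j(x)-u_j+s_j).$$
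Replacing $t_j(x)$ by $q+(x-k)/m$ changes $\tilde O(m)$ terms by $\tilde O(m^{-1/2})$ each, and changes the others negligibly. The same holds with $\kappa_0$ in place of $K_0$. Lemma 3 for $\Gamma_0$ and (14) therefore give
$$\bar G(x)=x+\tilde O(\sqrt m),\qquad\bar G'(x)=1+\tilde O(m^{-1/2}).$$
The conditional variance of $G(x)$ is $\tilde O(m)$. The remaining claims follow from Bernstein's inequality, applied to $G$ and its increments at integer points.

(b) Call an entry low if it is less than $q_{k-B}-3\rho$, and high if it exceeds $q_{k+B+2}+3\rho$. Here the indices are truncated to $\{1,\dots,N\}$. Neither index is dense, so only $\tilde O(1)$ entries lie within $3\rho$ of these two order statistics. This gives the counts, and (12) gives the inequalities.

(c) All $\beta_j$ lie in $[-B,N+B]$. For an interval $[k,k+1]$, use (b) if $k$ is sparse, and otherwise use (a) at a nearby dense index. $\square$

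The next lemma is the main step. It uses the *swap at $j$*: choose an independent uniform index $I$, exchange $u_j$ and $u_I$, and replace $\theta_j$ by a fresh copy. We mark the new quantities by an asterisk. The pair $(u^*,\theta^*)$ has the same distribution as $(u,\theta)$, and
$$\zeta^*-\zeta=(b_j-b_I)(u_I-u_j)/N=\tilde O(N^{-1/2}). \tag{15}$$

**Lemma 5** *For the scores (4), every regular vector has calibration defect $\tilde O(1/N)$.*

*Proof* First let $k$ be dense, with $q$ and $m$ as in Lemma 4(a). Let $\hat\beta$ be the $k$th smallest of the $\beta_i$, so that $\hat\beta=k+\tilde O(\sqrt m)$.

*Step 1: an expansion for each observation.* Perform the swap at $j$. By (15) and stability, w.o.p.
$$\alpha_i^*=\beta_i+\tilde O(1)\quad(i\ne j,I),\qquad\alpha_j^*=\Gamma_j(u_I-s_j+\theta_j^*)+\tilde O(1).$$
By the spacing statement in Lemma 4(a), the $k$th smallest $\alpha_i^*$ is $\hat\beta+\tilde O(1)$. Hence the event $R_j^*\le k$ is sandwiched between the two events
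$$u_I+\theta_j^*\le s_j+t_j(\hat\beta\pm B'),$$
for some $B'=\tilde O(1)$.

Given $(u,\theta)$, the variable $u_I+\theta_j^*$ has distribution function $F_0/N$. For $t=t_j(\hat\beta\pm B')$ we have $t-q=\tilde O(m^{-1/2})$. Both $F_0$ and $\Gamma_j$ have slope $m+\tilde O(\sqrt m)$ near $q$, so
$$F_0(s_j+t)-F_0(s_j+q)=m(t-q)+\tilde O(1)=\hat\beta-\Gamma_j(q)+\tilde O(1).$$
Taking expectations,
$$N\,\mathbb P(R_j\le k)=\mathbb E\hat\beta+\mathbb EF_0(q+s_j)-\mathbb E\Gamma_j(q)+\tilde O(1). \tag{16}$$

*Step 2: deconvolution cancels the terms that depend on $j$.* The swap at $i$ gives
$$\mathbb EK_v(q-u_i+s_i)=\mathbb EK_v(q-u_I+s_i^*).$$
Replacing $s_i^*$ by $s_i$ has a non-negligible effect only when $|u_I-q|\le3\rho$. By (15), the error is $\tilde O(N^{-1/2}m/N)=\tilde O(1/N)$. Averaging over $I$ and summing over $i$ yields
$$\mathbb E\Gamma_j(q)=\frac1N\sum_i\mathbb EF_{\ell_j-\ell_i}(q+s_i)+\tilde O(1). \tag{17}$$

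The variable $s_i=\sum_l(b_i'b_l/N)u_l$ has mean 0 and variance $\ell_iN/(N-1)$. Also,
$$\sum_l|b_i'b_l/N|^3=O(\ell_i^{3/2}N^{-2}),\qquad\sum_l|u_l|^3=\tilde O(N^{5/2}).$$
By Bolthausen's theorem, $s_i$ is within Kolmogorov distance $\tilde O(N^{-1/2})$ of a centred Gaussian variable $Z_i$ of variance $\ell_i$. (If $\ell_i=0$, both vanish.)

The linear function $mt$ has the same expectation at $s_i$ and at $Z_i$. By (8), the function $F_v(q+t)-mt$ has total variation $\tilde O(\sqrt m)$ on $[-\rho,\rho]$, and both variables have negligible tails outside this interval. Integration by parts and (3) give
$$\mathbb EF_v(q+s_i)=F_{v+\ell_i}(q)+\tilde O(1).$$
Together with (17), this shows that both $\mathbb EF_0(q+s_j)$ and $\mathbb E\Gamma_j(q)$ equal $F_{\ell_j}(q)+\tilde O(1)$.

So (16) becomes $N\,\mathbb P(R_j\le k)=\mathbb E\hat\beta+\tilde O(1)$, uniformly in $j$. These probabilities sum to $k$ over $j$. Therefore
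$$N\,\mathbb P(R_N\le k)=k+\tilde O(1)\qquad\text{for dense }k. \tag{18}$$

*Step 3: the other ranks.* Let $k$ be sparse. By Lemma 4(b), w.o.p. $R_N\le N-n_+$ if $u_N$ is low, and $R_N>n_-$ if $u_N$ is high. Up to negligible terms,
$$N\,\mathbb P(R_N\le N-n_+)\ge n_-,\qquad N\,\mathbb P(R_N\le n_-)\le N-n_+.$$
Combining this with (18), for every $k\in\{1,\dots,N\}$ we find $k_1,k_2=k+\tilde O(1)$ such that
$$N\,\mathbb P(R_N\le k_1)\le k+\tilde O(1),\qquad N\,\mathbb P(R_N\le k_2)\ge k-\tilde O(1).$$
The error terms are uniform in $k$, so monotonicity of the distribution function of $R_N$ completes the proof. $\square$

### 6.4 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2* By Lemmas 2 and 5, w.o.p. $\Delta=\tilde O(1/N)$.

Condition on the multiset of $\xi$, whose standardized version $u$ is regular w.o.p. The estimates of Sect. 6.3 now apply. Replacing $y_N$ by $y\in\mathcal Y$ adds to $u_N$ an increasing linear function $\delta(y)=\tilde O(\sqrt N)$. Put $T(y):=u_N-s_N+\delta(y)$. Since $h_{iN}=O(1/N)$ and $\|e\|^2=N^2+\tilde O(N)$, uniformly on $\mathcal Y$ we have
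$$r_i=u_i-s_i+\tilde O(N^{-1/2})\quad(i\le n),\qquad r_N=T(y)+\tilde O(N^{-1/2}). \tag{19}$$
Stability and Lemma 4(c) give
$$R(y)=G\bigl(\Gamma_N(T(y)+\theta_N)\bigr)+\tilde O(1), \tag{20}$$
where $G$ and $\Gamma_N$ are computed from $u$ and do not depend on $y$.

By (13), (20), and Lemma 4(c), $\bar R(y')\le\bar R(y)+\tilde O(1)$ for all real $y'\le y$. Consequently,
$$Q^\pm(y)=\bar R(y)/N+\tilde O(1/N)$$
uniformly in $y$. This proves the bound on the thickness.

For $y\in\mathcal Y$, estimates (10), (19), (20), and Lemma 4(c) give
$$R(y)=F(T(y)+\theta_N)+\tilde O(N^{1/4}),\qquad NQ^{\rm LS}(y)=F(T(y))+\tilde O(N^{1/4}). \tag{21}$$
Outside $\mathcal Y$ we have $\bar R=NQ^{\rm LS}$, because all the differences $e_N-e_i$ increase with $y$. By (7), w.o.p.
$$d\le C_0|\theta_N|N^{-1/2}+\tilde O(N^{-3/4}).$$
Since $\mathbb E\theta_N^2=O(1/\lambda)$ and $d\le1$, the bound on $\mathbb Ed^2$ follows. $\square$

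*Proof of Proposition 1* Take $\lambda=1$, and consider a randomly permuted regular vector. By (10), the rank of $r_N$ is w.o.p. $F(u_N-s_N)+\tilde O(N^{1/4})$, however ties are broken. The swap at $N$, together with (7), (15), and $\mathbb Es_N=0$, gives for every $q$
$$N\,\mathbb P(u_N-s_N\le q)=F(q)+m\,\mathbb Es_N+\tilde O(\sqrt m)=F(q)+\tilde O(N^{1/4}).$$
The jumps of $F$ are $\tilde O(N^{1/4})$, so the calibration defect is $\tilde O(N^{-3/4})$. By Lemma 2, w.o.p. $\Delta=\tilde O(N^{-3/4})$.

For these scores $R(y)$ is nondecreasing. It differs from $NQ^{\rm LS}(y)$ only through ties, of which there are $\tilde O(N^{1/4})$ by (10) and (19). Both bounds follow. $\square$

### 6.5 Proof of Theorem 3

We perturb the Gaussian noise distribution by a ripple attached to a sample quantile. Estimating the slope erases the ripple from the training residuals but not from the test residual.

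All expectations refer to standard Gaussian noise and $w=0$, and $\tilde O$ now hides only powers of $\log n$. Let $c_i:=(-1)^i$ for $i\le n$ and $c_N:=0$. Then
$$\xi_i=e_i+\bar\xi+c_iZ/\sqrt n,$$
where $\bar\xi$ is the mean of all $N$ noise variables and $Z$ is standard Gaussian and independent of $e$.

*Choice of the level.* We have
$$\int_0^1\mathbb P\bigl(Q^-(y_N)<\epsilon<Q^+(y_N)\bigr)\,d\epsilon\le\mathbb EW.$$
Choose $\epsilon=\epsilon_n\in[1/4,3/4]$ at which the integrand is at most $2\mathbb EW$. Put $\chi:=\mathbf 1_{\{Q^+(y_N)\le\epsilon\}}$. The second inequality in (1) gives
$$\mathbb E\chi\ge\epsilon-2\mathbb EW. \tag{22}$$
By equivariance, $\chi$ is a function of $e$ and the random numbers. Almost surely $\chi=\mathbf 1_{\{\xi_N<t^+\}}$, where $t^+:=\sup\{y:Q^+(y)\le\epsilon\}$ does not depend on $\xi_N$.

*A smooth sample quantile.* Let $q:=\Phi^{-1}(\epsilon)$, let $\hat F$ be the empirical distribution function of the training noise, and put
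$$\hat t:=q+\frac{\epsilon-\hat F(q)}{\phi(q)}.$$
W.o.p. $\hat t-q$, $\bar\xi$, and $Z/\sqrt n$ are $O(n^{-1/2}\log n)$. For this design,
$$NQ^{\rm LS}(t)=1+\#\{i\le n:\xi_i\le t+c_iZ/\sqrt n\}.$$
W.o.p., uniformly for $|t-q|\le n^{-1/2}\log^2n$, both $Q^{\rm LS}(t)$ and $\frac1N\sum_i\Phi(n^{1/3}(t-\xi_i))$ equal
$$\epsilon+\phi(q)(t-\hat t)+\tilde O(n^{-2/3}). \tag{23}$$
To see this, subtract $\mathbf 1_{\{\xi_i\le q\}}$ from each summand. For fixed thresholds the differences have variance $O(n^{-1/3})$, and smoothing changes their means by $O(n^{-2/3})$. Apply Bernstein's inequality on a grid of thresholds and use monotonicity. For $Q^{\rm LS}$, do this separately for even and odd $i$; the two terms linear in $Z$ cancel.

By (23) and the hypothesis on $d$,
$$\sqrt{n\log n}\,(t^+-\hat t)\to0\quad\text{in probability}. \tag{24}$$
Define
$$M(\xi):=\bar\xi+q+\frac1{\phi(q)}\Bigl(\epsilon-\frac1N\sum_{i=1}^N\Phi\bigl(n^{1/3}(q+\bar\xi-\xi_i)\bigr)\Bigr).$$
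This function is symmetric, translation equivariant, and entire. By (23), w.o.p. $M(\xi)=\hat t+\tilde O(n^{-2/3})$.

*The perturbation.* Let $\omega:=4\sqrt{\log n}$, and put
$$U(t):=-e^{-t^2/2}\sin\omega t,\qquad S_j:=U\bigl(\sqrt n(\xi_j-M(\xi))\bigr),\qquad S:=\sum_{j=1}^NS_j.$$
For fixed $\mu$, the sum $\sum_jU(\sqrt n(\xi_j-\mu))$ has variance $O(\sqrt n)$ and, since $U$ is odd, mean $O(1)$. Bernstein's inequality on a grid of $\mu$ shows that w.o.p. $|S|\le L:=2n^{1/4}\log n$.

Let $\bar S:=S\mathbf 1_{\{|S|\le L\}}$. The function $1+(\bar S-\mathbb E\bar S)/(2L)$ is the density of an exchangeable distribution with respect to the Gaussian one. Validity under that distribution gives
$$\mathbb E\chi+\frac{\operatorname{cov}(\chi,\bar S)}{2L}\le\epsilon.$$
By (22), up to a negligible term,
$$\mathbb EW\ge\frac{\operatorname{cov}(\chi,S)}{4L}. \tag{25}$$

*The training terms.* For complex $z$, let
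$$g(z):=\sqrt n\,\Bigl(M\bigl((e_i+c_iz/\sqrt n)_{i\le N}\bigr)-M(e)\Bigr).$$
Then $S_i=U(a_i+c_iZ-g(Z))$, where $a_i$ is a real function of $e$, and
$$g'(z)=\frac{n^{1/3}}{N\phi(q)}\sum_ic_i\,\phi\bigl(n^{1/3}(q-e_i-c_iz/\sqrt n)\bigr).$$
For $|z|\le2\log n$, the $i$th argument is w.o.p. within $\tilde O(n^{-1/6})$ of $\gamma_i:=n^{1/3}(q-\xi_i)$. Replacing it by $\gamma_i$ changes the $i$th summand by $\tilde O(n^{-1/6})e^{-\gamma_i^2/4}$. By Bernstein's inequality and $\sum c_i=0$, w.o.p.
$$\sum_ie^{-\gamma_i^2/4}=O(n^{2/3}),\qquad\sum_ic_i\phi(\gamma_i)=\tilde O(n^{1/3}).$$
Hence $g'=\tilde O(n^{-1/6})$ on this disc. The event that $|g|\le n^{-1/7}$ on the disc depends only on $e$ and holds w.o.p.

Fix such an $e$ and an index $i\le n$. Up to a negligible term, $\mathbb E(S_i\mid e)$ is a linear combination of the two integrals
$$\int_{-\log n}^{\log n}\exp\bigl(\pm\mathrm i\omega t(z)-t(z)^2/2\bigr)\phi(z)\,dz,\qquad t(z):=a_i+c_iz-g(z).$$
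Shift the path to the line $c_i\operatorname{Im}z=\pm\omega/2$. The vertical sides contribute negligibly. On the new line, $\operatorname{Im}t(z)=\pm\omega/2+O(n^{-1/7})$, so the modulus of the integrand is at most
$$C\exp\bigl(-\omega^2/2+\omega^2/8+\omega^2/8\bigr)\phi(\operatorname{Re}z)=Cn^{-4}\phi(\operatorname{Re}z).$$
Since $\chi$ depends on the noise only through $e$,
$$\sum_{i\le n}\operatorname{cov}(\chi,S_i)=O(n^{-3}). \tag{26}$$

*The test term.* Replacing $M(\xi)$ by $\hat t$ changes $S_N$ w.o.p. by $\tilde O(n^{-1/6})$. The change is negligible unless $|\xi_N-\hat t|\le n^{-1/2}\log n$, so its mean absolute value is $\tilde O(n^{-2/3})$.

Let $V(x):=\int_{-\infty}^xU$, so that $V(\infty)=0$. Integrating over $\xi_N$ gives $\mathbb ES_N=\tilde O(n^{-2/3})$ and
$$\mathbb E(\chi S_N)=\frac{\phi(q)}{\sqrt n}\,\mathbb EV\bigl(\sqrt n(t^+-\hat t)\bigr)+\tilde O(n^{-2/3}).$$
Integration by parts shows that $|V|\le3/\omega$ and $\omega V(0)\to1$. Also, $V$ is 1-Lipschitz. By (24) and bounded convergence,
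$$\operatorname{cov}(\chi,S_N)=(1+o(1))\frac{\phi(q)}{\omega\sqrt n}.$$
Substituting this and (26) into (25) proves the theorem. $\square$

## 7 Conclusion

Both guarantees of the Dempster–Hill procedure can be retained in linear regression without changing the limit law of the LSPM. The thickness then grows by only a power of $\log n$. In general this requires moving at least a distance of order $(n\log n)^{-1/2}$ from the LSPM.

Three questions remain open.

- The margin $\Delta$ is a supremum of permutation probabilities over a $p$-dimensional family. We have not given an efficient way to compute it, optimized the logarithmic factors, or tested the DPM numerically. A simple explicit upper bound on $\Delta$ would be useful in practice.
- The DPM uses random numbers, and its guarantee (1) is an inequality. We do not know whether Theorem 2 can be achieved by a deterministic band, or by a randomized system with exact conditional validity.
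- The perturbation in the proof of Theorem 3 is exchangeable but not IID. The barrier may be different if validity is required only for IID noise.
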